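# Tracking a Clairvoyant through Bounded Noise: Optimal Dynamic Regret Depends on the Shape of the Gradient Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the dynamic regret of online convex optimization when the minimizers of the losses travel a distance at most $B$ in $T$ rounds and gradients are observed with additive i.i.d. noise. Yang et al. (2016) obtained the rate $\sqrt{BT}$ and showed that it is optimal under a condition on the noise that every bounded noise violates. We determine how far this rate can be improved for several classes of bounded noise with a known law. Our upper and lower bounds match up to powers of $\log(2T/B)$. Uniform noise gives regret $B$ on an interval, $B^{2/3}T^{1/3}$ on a disc, and $\sqrt{BT}$ on a square, and we find the rate for every symmetric convex body. Every finitely supported noise gives regret $B$, and each rate $B^\kappa T^{1-\kappa}$ with $\kappa\in[1/2,1]$ is optimal for some noise. In dimension five and above, no bounded noise with a square-integrable density allows any improvement. The losses need only be convex and Lipschitz.

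## 1. Introduction

In online convex optimization, a learner picks $w_t$ from a convex set $\Omega\subset\mathbb R^d$ and then pays $f_t(w_t)$ for a convex loss it did not know. The static regret compares the total payment with that of one fixed decision. The dynamic regret
$$\sum_{t=1}^T\big(f_t(w_t)-f_t(w_t^*)\big),\qquad w_t^*\in\arg\min_{w\in\Omega}f_t(w),$$
compares it with that of a clairvoyant who minimizes every loss. Yang et al. (2016) bound this quantity in terms of the **path variation** $V_T^p$, the largest value of $\sum_{t<T}\|w_t^*-w_{t+1}^*\|$ over all choices of minimizers.

Suppose that $V_T^p\le B$ and that the learner sees $\nabla f_t(w_t)+\xi_t$, with i.i.d. noise $\xi_t$. Theorem 7 of Yang et al. shows that online gradient descent (OGD) has regret $O(\sqrt{BT})$. Their Theorem 6 gives a lower bound $\Omega(B^\kappa T^{1-\kappa})$ for each $\kappa\in(1/2,1)$.

The two proofs use different properties of the noise. The upper bound needs only zero mean and finite variance. The lower bound, following Besbes et al. (2015), needs the Kullback–Leibler divergence between the noise and its shift by $a$ to be $O(\|a\|^2)$. For bounded noise this divergence is infinite, so the optimal rate was left undetermined.

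**Table 1.** Minimax dynamic regret, up to powers of $\log(2T/B)$ and constants depending on the noise law. In every row, OGD guarantees $O(\sqrt{BT})$ and the lower bound of Yang et al. does not apply. Here $\Delta$ is the largest depth of a cap of the body with probability $B/(2T)$.

| Noise | Dimension | Regret |
|---|---|---|
| Finitely supported | any | $B$ |
| Uniform on an interval | $1$ | $B$ |
| Uniform on a disc | $2$ | $B^{2/3}T^{1/3}$ |
| Uniform on a symmetric convex body | $2$ | $T\Delta$ |
| Uniform on a symmetric convex body | $\ge3$ | $\sqrt{BT}$ |
| Uniform on a sphere | $2,3$ | $B$ |
| Uniform on a sphere | $4$ | $B^{2/3}T^{1/3}$ |
| Uniform on a sphere | $\ge5$ | $\sqrt{BT}$ |
| Bounded, with an $L^2$ density | $\ge5$ | $\sqrt{BT}$ |

Table 1 lists our rates. They rest on three contributions.

- We give a lower bound for every noise law. The adversary blurs the noise in $d-1$ directions without moving the minimizer, so the one-dimensional marginals of the noise become decisive.
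- We give an algorithm that turns estimates of directional derivatives, with variance proportional to the derivative, into a dynamic regret bound.
- We construct such estimates for the cases in Table 1 with rates below $\sqrt{BT}$, and show that the two bounds meet.

The choice of benchmark matters. Against arbitrary comparator sequences of path length $B$, the rate $\sqrt{BT}$ is optimal even without noise (Zhang et al., 2018). Aggarwal (2026) treats that benchmark under a moment condition on the noise. We know of no earlier work in which the shape of the noise improves the rate against the clairvoyant.

The closest fast rates concern exact feedback. Paes Leme et al. (2021) track a point on a line from exact comparisons, with loss nearly linear in its path length. For a fixed target in $\mathbb R^d$, cutting-plane methods have regret $O(d\log T)$ (Gollapudi et al., 2021). This was improved to $O(d)$, first by a multiscale method of Dewasurendra (see Cai et al., 2026), and then to $O(\sqrt d)$ (Sakaue, 2026; Gupta et al., 2026). These results do not cover constant-size noise in every round.

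In statistics, it is classical that a density with a sharp edge permits fast estimation of a location parameter (Ibragimov and Has'minskii, 1981). Our setting has no fixed parameter to estimate, because the gradient may change arbitrarily from round to round even when the clairvoyant stands still.

## 2. Dynamic Regret with a Known Noise Law

This section proves a general lower bound and a general upper bound. Section 3 evaluates them.

### 2.1. Preliminaries and a Lower Bound

Let $\Omega$ be the Euclidean unit ball and let $1\le B\le T$. The losses $f_t:\mathbb R^d\to\mathbb R$ are convex and $1$-Lipschitz. They are fixed in advance, together with measurable subgradient maps $\nabla f_t$. The learner observes only
$$y_t=\nabla f_t(w_t)+\xi_t,$$
where the $\xi_t$ are i.i.d. with a known, centered law $\nu$. Let $\mathcal R_\nu$ be the infimum, over randomized policies, of the worst expected dynamic regret over sequences with $V_T^p\le B$.

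Fix a radial density $\phi$ on $\mathbb R^{d-1}$, supported in the ball of radius $1/4$, with $\sqrt\phi\in C^\infty$. For a unit vector $\theta$, let $\rho$ have density $\phi$ in $\theta^\perp$ and be independent of $\xi\sim\nu$. If $d=1$, set $\rho=0$. Define
$$H_\theta(a)=\int\big(\sqrt{dP}-\sqrt{dQ}\big)^2,$$
where $P$ and $Q$ are the laws of $\xi+\rho$ and $\xi+\rho+a\theta$.

**Theorem 1 (lower bound).** *For every $\nu$ we have $\mathcal R_\nu\ge B/12$. If $0<a\le1/2$ and $H_\theta(a)\le B/(12T)$ for some $\theta$, then $\mathcal R_\nu\ge aT/4$.*

**Remark:** Under the noise assumption of Yang et al., $H_\theta(a)=O(a^2)$. The theorem then gives $\Omega(\sqrt{BT})$, the endpoint of their family of bounds. We use their batching argument, with different losses.

*Proof.* Split time into batches of length $n=\lceil2T/B\rceil\le3T/B$, the last possibly shorter. Draw an independent uniform sign $\sigma$ for each batch and an independent copy $\rho_t$ of $\rho$ for each round. With $w_\perp$ denoting the projection on $\theta^\perp$, put
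$$f_t(w)=\tfrac a2\sigma\langle\theta,w\rangle+\langle\rho_t,w\rangle+\tfrac12\|w_\perp\|.$$
This loss is convex and $1$-Lipschitz. Its last two terms sum to at least $\|w_\perp\|/4$, so its unique minimizer in $\Omega$ is $-\sigma\theta$. Hence $V_T^p\le2T/n\le B$, and the regret in round $t$ is at least $\frac a2(1+\sigma\langle\theta,w_t\rangle)$.

Use $w_\perp/(2\|w_\perp\|)$ as the subgradient of the last term, with $0/0=0$. The learner knows this vector, so its feedback within a batch is equivalent to the vectors $\frac a2\sigma\theta+\rho_t+\xi_t$, which are i.i.d. given $\sigma$.

Squared Hellinger distance is subadditive over products and dominates squared total variation. Therefore
$$|\mathbb E\,\sigma\langle\theta,w_t\rangle|\le\sqrt{nH_\theta(a)}\le1/2.$$
Summing over $t$ proves the second claim. For the first, take $a=1/2$. There are at least $B/3$ batches, and the first round of each has expected regret at least $1/4$. ∎

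### 2.2. Online Learning with One-Sided Gradient Estimates

Write $a_+=\max(a,0)$. The upper bound uses the following property of the noise.

**Assumption 2.** *There are $M>0$, $\varepsilon\ge0$ and a jointly measurable family $\psi_\theta(y)$ such that, for all unit $\theta$ and all $\|g\|\le1$,*
$$\big|\mathbb E\psi_\theta(g+\xi)-\langle\theta,g\rangle_+\big|\le\varepsilon,\qquad \mathbb E\psi_\theta(g+\xi)^2\le M\langle\theta,g\rangle_+.$$

**Instance.** Let $\xi$ be uniform on the sphere of radius $1/2$ in $\mathbb R^3$. Each marginal is uniform on $[-1/2,1/2]$. Thus $\psi_\theta(y)=\mathbf 1\{\langle\theta,y\rangle>1/2\}$ satisfies the assumption with $M=1$ and $\varepsilon=0$.

**Theorem 3 (upper bound).** *Under Assumption 2, for every integer $K\ge1$, Algorithm 1 below has expected dynamic regret at most*
$$C\Big[(dK)^6M(1+V_T^p)+(\varepsilon+2^{-K})T\Big],$$
*where $C$ is an absolute constant.*

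**Remark:** The gradient may be large when the regret is small, and $\psi_\theta$ is not linear in $\theta$. The directions in which we estimate must therefore be chosen with care. We split each candidate minimizer into increments at $K$ scales. We then arrange that the loss at scale $k$ is one directional derivative, along a vector of length $O(2^{-k})$ that depends only on the first $k$ scales.

The algorithm borrows three devices: a weighted entropy on a tree (Bubeck et al., 2019), a floor on the weights for tracking (Herbster and Warmuth, 2001), and a fixed-point scatter matrix like that of Maronna (1976). Its parameters are
$$\delta=2^{-K},\qquad m=8(d+K),\qquad \Lambda=6md,\qquad \lambda=\frac1{8K\Lambda},$$
$$\beta=\frac{\lambda}{192\,dK\Lambda},\qquad r_k=16\cdot2^{-k},\qquad \eta_k=\frac{\beta}{4Mr_k}.$$

**Chains.** Let $N_k$ be a maximal $2^{-k}$-separated subset of $\Omega$. A *chain* is a tuple $x=(x_1,\dots,x_K)$ with $x_k\in N_k$ and $\|x_k-x_K\|\le4\cdot2^{-k}$ for all $k$. By volume comparison, the set $\mathcal X$ of chains satisfies
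$$|\mathcal X|\le(3\cdot2^K)^d\,9^{d(K-1)}\le18^{dK}.$$
Let $\mathcal P$ be the set of distributions that give every chain mass at least $\delta/|\mathcal X|$. Writing $p^k$ for the law of $(x_1,\dots,x_k)$ under $p$, put
$$\mathcal D(p,p')=\sum_{k=1}^K\eta_k^{-1}\,\mathrm{KL}(p^k\|p'^k).$$

**Directions.** Fix $p\in\mathcal P$. Let $\mathbb E_k$ denote expectation under $p$ given $x_1,\dots,x_k$, with $\mathbb E_0=\mathbb E_p$. Define
$$\mu=\mathbb E_px_K,\qquad v_k=\mathbb E_kx_K-\mathbb E_{k-1}x_K.$$
Then $x_K=\mu+\sum_kv_k$, and the definition of a chain gives $\|v_k\|\le r_k$. Let $A\succ0$ solve
$$A^2=\lambda\sum_k\mathbb E_p\frac{v_kv_k^\top}{s_k},\qquad s_k=\Big(1+\sum_{j\le k}\|A^{-1}v_j\|^2\Big)^{1/2}.\tag{1}$$
Put $\tau_k=\lambda\big(v_k/s_k-\mathbb E_{k-1}[v_k/s_k]\big)$. For $\|z\|\le1$, let $\zeta(v)=\langle z,A^{-1}v\rangle$ and
$$b_k=\big(1+\zeta(\tau_{\le k})\big)v_k+\zeta(v_{<k})\,\tau_k,\qquad W=1+\zeta(\tau_{\le K}).$$
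The subscripts $\le k$ and $<k$ denote partial sums. The vector $b_k$ depends on the chain only through $x_1,\dots,x_k$.

**Estimates.** Let $\bar\psi_\theta$ be $\psi_\theta$ clipped to $[-M/\beta,M/\beta]$, and put
$$\hat\psi_\theta=(1-\beta)\bar\psi_\theta-(1+2\beta)\bar\psi_{-\theta}.$$

> **Algorithm 1.** Let $p_1$ be uniform on $\mathcal X$. For $t=1,\dots,T$:
>
> 1. Compute $\mu,A,v_k,\tau_k$ from $p_t$.
> 2. Draw $z$ from the unit ball with density proportional to $e^{-m\|z\|}$.
> 3. Submit $w_t=\mu+Az$ and receive $y_t$.
> 4. For each chain and each $k$, set $Y_k=\|b_k\|\,\hat\psi_{b_k/\|b_k\|}(y_t)$, with $Y_k=0$ if $b_k=0$.
> 5. Set $p_{t+1}=\arg\min_{p\in\mathcal P}\big\{\mathbb E_p\sum_kY_k+\mathcal D(p,p_t)\big\}$.

The analysis needs two lemmas. The first is proved in Appendix A.

**Lemma 4.** *Equation (1) has a solution with $0\prec A\preceq I$. For every $\|z\|\le1$:*

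1. *$|W-1|\le2\lambda K\le1/2$ and $\mu+Az\in\Omega$;*
2. *$\mathbb E_p\sum_kb_k=Az$;*
3. *$\|b_k\|\le2r_k$ and $\mathbb E_p\|A^{-1}b_k\|\le4d/\lambda$.*

Now fix a round and condition on the past. Write
$$g=\nabla f_t(w_t),\qquad a_k(x)=\langle g,b_k(x)\rangle,\qquad \ell_t=\mathbb E_zf_t(w_t)-f_t(w_t^*).$$

**Lemma 5.** *We have $\mathbb E_z\|Ag\|\le\Lambda\ell_t+\delta$. Moreover, every chain $x$ with $\|x_K-w_t^*\|\le2\delta$ satisfies*
$$\mathbb E_z\sum_k\big(\mathbb E_{p_t}a_k-a_k(x)\big)\ge\ell_t/4-4\delta.$$

*Proof.* The function $F(z)=f_t(\mu+Az)-f_t(w_t^*)$ is convex and $1$-Lipschitz. It is nonnegative on the unit ball, and $\nabla F=Ag$ almost everywhere. For $\|z\|\le1/2$, convexity and nonnegativity give
$$|\partial_iF(z)|\le m\big(F(z+e_i/m)+F(z-e_i/m)\big).$$
These shifts change the density of $z$ by a factor of at most $e$. Hence the event $\|z\|\le1/2$ contributes at most $2emd\,\ell_t\le\Lambda\ell_t$ to $\mathbb E_z\|Ag\|$. By comparison with the ball of radius $1/4$, its complement has probability at most $4^de^{-m/4}\le\delta$. This proves the first claim.

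For antisymmetric $S$, rotation invariance shows that $\mathbb E_zF(e^{uS}z)$ is constant in $u$. Differentiating at $0$ gives $\mathbb E_z\langle\nabla F,Sz\rangle=0$. So $\mathbb E_z[z\nabla F^\top]$ is symmetric, which means that for fixed vectors $v,v'$,
$$\mathbb E_z\,\zeta(v)\langle g,v'\rangle=\mathbb E_z\,\zeta(v')\langle g,v\rangle.\tag{2}$$
Expand
$$W(x_K-\mu)=\sum_k\big(1+\zeta(\tau_{\le k})\big)v_k+\sum_k\zeta(\tau_k)\,v_{<k}.$$
Applying (2) to the last sum yields
$$\mathbb E_z\,W\langle g,x_K-\mu\rangle=\mathbb E_z\sum_ka_k(x).$$
Lemma 4 gives $\sum_k\mathbb E_{p_t}a_k=\langle g,Az\rangle$. The quantity to be bounded therefore equals
$$\mathbb E_z\,W\langle g,w_t-x_K\rangle-\mathbb E_z(W-1)\langle g,Az\rangle.$$
By convexity, $\langle g,w_t-x_K\rangle\ge F(z)-2\delta$. Since $F\ge0$ and $W\in[1/2,3/2]$, the first term is at least $\ell_t/2-3\delta$. The second has absolute value at most $2\lambda K(\Lambda\ell_t+\delta)\le\ell_t/4+\delta$. ∎

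*Proof of Theorem 3.* We first approximate the clairvoyant by chains $x^t$. Keep $x_k^t=x_k^{t-1}$ if this point is within $2\cdot2^{-k}$ of $w_t^*$. Otherwise, and also at $t=1$, choose $x_k^t\in N_k$ within $2^{-k}$ of $w_t^*$.

Each $x^t$ is a chain with $\|x_K^t-w_t^*\|\le2\delta$. Its $k$th entry changes at most $2^kV_T^p$ times, so its prefix of length $k$ changes at most $2^{k+1}V_T^p$ times. Let $p_t^*\in\mathcal P$ be the mixture of the point mass at $x^t$, with weight $1-\delta$, and the uniform law, with weight $\delta$.

Next we bound the errors of the estimates. Clipping changes $\psi_\theta$ by at most $\beta\psi_\theta^2/M$, so it changes the mean by at most $\beta\langle\theta,g\rangle_+$. Also, given $z$, at least one of $\psi_\theta(y_t)$ and $\psi_{-\theta}(y_t)$ vanishes almost surely. With $\|b_k\|\le2r_k$, these facts give $\eta_k|Y_k|\le1$ almost surely, and
$$a_k-4\beta|a_k|-6\varepsilon r_k\le\mathbb E_\xi Y_k\le a_k+6\varepsilon r_k,\qquad \eta_k\mathbb E_\xi Y_k^2\le2\beta|a_k|.\tag{3}$$

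The optimality condition in step 5 is
$$(\mathbb E_{p_{t+1}}-\mathbb E_{p_t^*})\sum_kY_k\le\mathcal D(p_t^*,p_t)-\mathcal D(p_t^*,p_{t+1})-\mathcal D(p_{t+1},p_t).$$
Each $Y_k$ depends only on the prefix of length $k$. The variational formula for KL, with $e^{-u}\le1-u+u^2$ for $|u|\le1$, therefore gives
$$(\mathbb E_{p_t}-\mathbb E_{p_{t+1}})Y_k-\frac{\mathrm{KL}(p_{t+1}^k\|p_t^k)}{\eta_k}\le\mathbb E_{p_t}Y_k+\frac{\ln\mathbb E_{p_t}e^{-\eta_kY_k}}{\eta_k}\le\eta_k\mathbb E_{p_t}Y_k^2.$$
Adding these inequalities,
$$Z_t:=\sum_k\Big(\mathbb E_{p_t}[Y_k-\eta_kY_k^2]-\mathbb E_{p_t^*}Y_k\Big)\le\mathcal D(p_t^*,p_t)-\mathcal D(p_t^*,p_{t+1}).$$
The $k$th part of the right side telescopes over each stretch of time on which the prefix of length $k$ is constant. Every KL term is at most $\ln(|\mathcal X|/\delta)\le4dK$. Hence
$$\sum_tZ_t\le4dK\sum_k\frac{1+2^{k+1}V_T^p}{\eta_k}\le C(dK)^6M(1+V_T^p).\tag{4}$$

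It remains to bound $Z_t$ from below. We have $\sum_kr_k\le16$ and $|\sum_ka_k|\le32$. Thus (3) and Lemma 5 give
$$\mathbb E_{z,\xi}Z_t\ge\frac{\ell_t}4-68\delta-192\varepsilon-6\beta\sum_k\mathbb E_z\mathbb E_{p_t}|a_k|.$$
Since $|a_k|\le\|Ag\|\,\|A^{-1}b_k\|$, Lemmas 4 and 5 bound the last term by
$$6\beta K\,\frac{4d}\lambda\,(\Lambda\ell_t+\delta)\le\frac{\ell_t}8+\delta.$$
So $\mathbb E_{z,\xi}Z_t\ge\ell_t/8-69\delta-192\varepsilon$. Taking expectations in (4) finishes the proof. ∎

## 3. Optimal Dynamic Regret with Bounded Noise

From here on, positive constants $c,C$ may depend on $d$ and $\nu$, but not on $B$ or $T$. Put $\mathsf L=\log_2(2T/B)$, and let $\tilde\Theta$ hide powers of $\mathsf L$. Taking $K=\lceil\mathsf L\rceil$ in Theorem 3 gives
$$\mathcal R_\nu\le C\big(\mathsf L^6MB+B+\varepsilon T\big).\tag{5}$$
We also use the OGD bound of Yang et al. (2016, Theorem 7), whose proof requires only centered noise of finite variance:
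$$\mathcal R_\nu\le2\sqrt{(1+B)(1+\mathbb E\|\xi\|^2)T}.\tag{6}$$

### 3.1. A Lower Bound in Dimension Five and Above

**Theorem 6.** *If $d\ge5$ and $\nu$ has a square-integrable density with bounded support, then $\mathcal R_\nu=\Theta(\sqrt{BT})$.*

**Remark:** The density need not even be continuous. The proof combines the smoothing effect of the Radon transform (Natterer, 1986) with an inequality of Lions and Villani (1995). We derive the forms we need.

*Proof.* Let $q_\theta$ be the density of $\xi+\rho$. Its Fourier transform is $\hat\nu(\omega)\hat\phi(\omega_\perp)$. Since $\hat\phi$ decays rapidly, averaging over a uniform $\theta$ gives
$$\mathbb E_\theta|\hat\phi(\omega_\perp)|^2\le C\int_0^{\pi/2}(1+\|\omega\|u)^{-d}u^{d-2}\,du\le C\min(1,\|\omega\|^{1-d}).$$
For $d\ge5$, it follows that $\mathbb E_\theta\int\|\omega\|^4|\hat q_\theta|^2\le C\|\hat\nu\|_2^2<\infty$. Fix a $\theta$ for which the integral is finite. Write $q=q_\theta$, and use primes for derivatives along $\theta$. Then $q''\in L^2$.

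First suppose that $q$ is smooth. For $u>0$, integration by parts gives
$$J:=\int\frac{q'^4}{(q+u)^2}=3\int\frac{q'^2q''}{q+u}\le3\sqrt J\,\|q''\|_2.$$
By Cauchy–Schwarz,
$$\int\Big(\sqrt{q(y+a\theta)+u}-\sqrt{q(y)+u}\Big)^2dy\le\frac{a^2}4\int\frac{q'^2}{q+u}\le\frac{3a^2}4\,|\operatorname{supp}q|^{1/2}\|q''\|_2.$$
Letting $u\downarrow0$ gives $H_\theta(a)\le Ca^2$. The general case follows by mollification, which does not increase $\|q''\|_2$ and converges in $L^1$. Now apply Theorem 1 with $a=c\sqrt{B/T}$, and use (6) for the upper bound. ∎

### 3.2. Online Learning with Discrete Noise

**Theorem 7.** *If $\nu$ has finite support, then $\mathcal R_\nu=\tilde\Theta(B)$ in every dimension.*

*Proof.* By Theorem 1 and (5), it suffices to verify Assumption 2 with $M=C$ and $\varepsilon=0$.

Let $x_0$ be a vertex of the convex hull of the support that maximizes $\langle\theta,\cdot\rangle$. There is a vector $n$, depending only on $x_0$, such that $\langle n,x-x_0\rangle\le-1$ for every other atom $x$. Define
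$$\chi(g)=\langle\theta,g\rangle_+\mathbf 1\{\|g\|\le1\},\qquad(\mathcal T\chi)(g)=\sum_{x\ne x_0}\frac{\nu(x)}{\nu(x_0)}\chi(g+x-x_0),$$
$$\psi_\theta(y)=\frac1{\nu(x_0)}\sum_{j\ge0}\big((-\mathcal T)^j\chi\big)(y-x_0).$$
Every shift in $\mathcal T$ lowers $\langle n,\cdot\rangle$ by at least one, so the series is finite at each point. It telescopes to give $\mathbb E\psi_\theta(g+\xi)=\chi(g)$.

At $y=g+\xi$ with $\|g\|\le1$, only the terms with $j\le2\|n\|$ contribute. No shift increases $\langle\theta,\cdot\rangle$, so $|\psi_\theta(g+\xi)|\le C\langle\theta,g\rangle_+$. The constant is uniform in $\theta$ because there are finitely many vertices. This gives the second-moment bound. ∎

### 3.3. Online Learning with Uniform Noise

For a unit vector $\theta$, let $h$ be the maximum of $\langle\theta,\cdot\rangle$ on the support of $\nu$. Call $D_\theta=h-\langle\theta,\xi\rangle$ the *depth* of $\xi$ in direction $\theta$. Let $\Delta$ be the least number such that
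$$\mathbb P(D_\theta\le\Delta)\ge B/(2T)\quad\text{for every }\theta.$$

**Theorem 8.** *Let $\nu$ be uniform on an origin-symmetric convex body $\mathcal S\subset\mathbb R^d$.*

1. *If $d\le2$, then $cT\Delta/\mathsf L\le\mathcal R_\nu\le C\mathsf L^6T\Delta$.*
2. *If $d=3$, then $c\sqrt{BT/\mathsf L}\le\mathcal R_\nu\le C\sqrt{BT}$.*
3. *If $d\ge4$, then $\mathcal R_\nu=\Theta(\sqrt{BT})$.*

**Remark:** The smallest cap of depth $s$ has probability of order $s$ for an interval, $s^{3/2}$ for a disc, and $s^2$ for a polygon. The corresponding rates are $B$, $B^{2/3}T^{1/3}$ and $\sqrt{BT}$. So two uniform laws in the plane with the same covariance can have polynomially different regret.

We use one lemma for each side. Their proofs are in Appendices B and C.

**Lemma 9.** *Suppose that $\nu$ is a mixture of laws of vectors $X\theta+\gamma(X)$, where $X$ has a positive density $q$ on $(-h,h)$ and $\gamma$ takes values in $\theta^\perp$. Suppose that, in each component, $\ln q$ and $\gamma$ are locally Lipschitz with derivatives of norm at most $C_0/(h-|x|)$. Then*
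$$H_\theta(a)\le C\,\mathbb E\min\Big\{1,\frac{a^2}{(h-|\langle\theta,\xi\rangle|)^2}\Big\},$$
*where $C$ depends only on $C_0$ and $\phi$.*

A *Laplace exponent* is a nonzero function $\Psi(z)=\mathsf dz+\int_{(0,\infty)}(1-e^{-zb})\,\Pi(db)$, where $\mathsf d\ge0$ and $\Pi$ is a positive measure with $\int\min(1,b)\,\Pi(db)<\infty$. In this and the next subsection, $z$ is a complex variable.

**Lemma 10.** *Let $D\ge0$ have density $q$ and Laplace transform $L(z)=\mathbb Ee^{-zD}$. Let $\Psi$ be a Laplace exponent, and let $\bar q(s)=s\Psi(1/s)$, a nondecreasing function. Suppose that $q\le C_0\bar q$, and that $|\Psi(z)|\le C_0|z^2L(z)|$ for $\operatorname{Re}z\ge x_0\ge1$. Then for each $\varepsilon>0$ there is a real function $\varphi$ such that, for all $a\le1$,*
$$|\mathbb E\varphi(a-D)-a_+|\le\varepsilon,\qquad\mathbb E\varphi(a-D)^2\le\frac{5C_0^3e^{4x_0}}{\bar q(\varepsilon)}\,a_+.$$

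*Proof of Theorem 8.* **Lower bounds.** For $d=1$ we have $T\Delta=\Theta(B)$, and Theorem 1 suffices. Let $d\ge2$, and choose $u\in\mathcal S$ with $\langle\theta,u\rangle=h$. For unit $V\perp\theta$ and $|x|<h$, define
$$r_V(x)=\max\{r:xu/h+rV\in\mathcal S\}.$$
This function is bounded, positive and concave, so $|r_V'(x)|\le r_V(x)/(h-|x|)$.

In cylindrical coordinates, $\xi=Xu/h+S\,r_V(X)V$ with $S\in[0,1]$. Given $(S,V)$, the density of $X$ is proportional to $r_V^{d-1}$. Thus Lemma 9 applies, uniformly in $\theta$.

For $d\ge3$, point $\theta$ at a farthest point of $\mathcal S$ from the origin. Then $\mathcal S$ lies in the ball of radius $h$, and $\langle\theta,\xi\rangle$ has density at most $C(h-|x|)^{(d-1)/2}$. For $a\le h$, Lemma 9 gives $H_\theta(a)\le Ca^2\ln(eh/a)$ if $d=3$, and $H_\theta(a)\le Ca^2$ if $d\ge4$. Apply Theorem 1 with $a=c\sqrt{B/(T\mathsf L)}$ and $a=c\sqrt{B/T}$, respectively.

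For $d=2$, choose $\theta$ with $\mathbb P(D_\theta\le\Delta)=B/(2T)$, which is possible by compactness. Then $cB/T\le\Delta\le h$. The density $q$ of $D_\theta$ is proportional to a chord length. It is therefore concave on $[0,2h]$ and symmetric about $h$.

Let $a\le\Delta$. Concavity gives $q(s)\le q(a)s/a$ for $s\ge a$, and also $aq(a)\le2\mathbb P(D_\theta\le a)$. Since $q$ is nondecreasing on $[0,h]$, Lemma 9 yields
$$H_\theta(a)\le C\,\mathbb P(D_\theta\le a)\ln\frac{eh}a\le C\,\frac a\Delta\,\frac BT\,\ln\frac{eh}a.$$
So Theorem 1 applies with $a=c\Delta/\mathsf L$ for small enough $c$.

**Upper bounds.** For $d\ge3$, use (6). For $d\le2$ and any $\theta$, the density $q$ of $D_\theta$ is concave on $[0,2h]$ and symmetric. It is therefore a mixture of trapezoids:
$$q(s)=\int_{[0,h]}\min\Big\{\frac sb,\,1,\,\frac{2h-s}b\Big\}\,\mathsf m(db),\qquad0<s<2h,$$
for a finite positive measure $\mathsf m$ of total mass $|\mathsf m|$. Integrands at $b=0$ are understood as limits. Each trapezoid is the convolution of $b^{-1}\mathbf 1_{[0,b]}$ and $\mathbf 1_{[0,2h-b]}$. Hence
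$$z^2L(z)=\Psi(z)-e^{-2hz}\int\frac{e^{zb}-1}b\,\mathsf m(db),\qquad\Psi(z):=\int\frac{1-e^{-zb}}b\,\mathsf m(db),$$
and $\Psi$ is a Laplace exponent.

Let $x=\operatorname{Re}z\ge2/h$. Then $|\Psi(z)|\ge\operatorname{Re}\Psi(z)\ge|\mathsf m|/(2h)$, and
$$\Big|\int\frac{e^{zb}-1}b\,\mathsf m(db)+\overline{\Psi(z)}\Big|\le\int\frac{2\sinh(xb)}b\,\mathsf m(db)\le\frac{e^{xh}|\mathsf m|}h.$$
It follows that
$$|z^2L(z)-\Psi(z)|\le(e^{-2xh}+2e^{-xh})|\Psi(z)|\le|\Psi(z)|/2.$$
The inequality $1-e^{-v}\ge\frac12\min(v,1)$ also gives $q\le2\bar q$. Thus Lemma 10 applies with $C_0=2$ and with an $x_0$ independent of $\theta$.

Take $\varepsilon=\Delta$ and $\psi_\theta(y)=\varphi(\langle\theta,y\rangle-h)$. Since
$$B/(2T)\le\mathbb P(D_\theta\le\Delta)\le2\Delta\,\bar q(\Delta),$$
Assumption 2 holds with $M=CT\Delta/B$. The claim follows from (5) and $B\le CT\Delta$. ∎

### 3.4. Online Learning with Radial Noise

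Fix $h>0$. For $\alpha>(d-1)/2$, let $\nu_\alpha$ have density proportional to $(h^2-\|x\|^2)^{\alpha-(d+1)/2}$ on the ball of radius $h$. For $\alpha=(d-1)/2>0$, let $\nu_\alpha$ be uniform on the sphere of radius $h$.

**Theorem 11.** *For $\nu=\nu_\alpha$,*
$$\mathcal R_\nu=\begin{cases}\tilde\Theta(B),&\alpha\le1,\\ \tilde\Theta\big(B^{1/\alpha}T^{1-1/\alpha}\big),&1<\alpha\le2,\\ \Theta(\sqrt{BT}),&\alpha>2.\end{cases}$$

**Remark:** Every rate $B^\kappa T^{1-\kappa}$ in the lower bound of Yang et al. is thus the minimax rate, up to logarithms, for some bounded noise. Taking $\alpha=(d-1)/2$ gives the rows for spheres in Table 1.

*Proof.* We can write $\xi=X\theta+\sqrt{h^2-X^2}\,V$. Here $X$ has density proportional to $(h^2-x^2)^{\alpha-1}$, and $V\in\theta^\perp$ is independent of $X$ with $\|V\|\le1$. For $a\le h$, Lemma 9 bounds $H_\theta(a)$ by $Ca^\alpha$, $Ca^2\ln(eh/a)$ or $Ca^2$, according as $\alpha<2$, $\alpha=2$ or $\alpha>2$. Theorem 1 now gives all the lower bounds, and (6) gives the upper bounds for $\alpha\ge2$.

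Let $\alpha<2$. The integral representation and large-argument expansion of the Bessel function (DLMF, 10.32.2 and 10.40.5) give the Laplace transform of $D_\theta$:
$$L(z)=Cz^{1/2-\alpha}e^{-hz}I_{\alpha-1/2}(hz)=C'z^{-\alpha}\Big(1+O(|z|^{-1})+O(e^{-2h\operatorname{Re}z})\Big),$$
uniformly for $\operatorname{Re}z\ge1$. Hence there is $x_0\ge1$ with $|L(z)|\ge c|z|^{-\alpha}$ for $\operatorname{Re}z\ge x_0$. We again take $\psi_\theta(y)=\varphi(\langle\theta,y\rangle-h)$, with $\varphi$ chosen as follows.

If $1\le\alpha<2$, Lemma 10 applies with the Laplace exponent $\Psi(z)=z^{2-\alpha}$ and $\bar q(s)=s^{\alpha-1}$. It gives $M=C\varepsilon^{1-\alpha}$. Choose $\varepsilon=(B/T)^{1/\alpha}$ in (5).

If $\alpha<1$, define
$$\varphi(s)=\frac1{2\pi i}\int_{\operatorname{Re}z=x}\frac{e^{zs}}{z^2L(z)}\,dz.$$
The integral converges absolutely, is real, and does not depend on $x\ge x_0$. It is bounded by $Ce^{xs}x^{\alpha-1}$. Letting $x\to\infty$ shows that $\varphi(s)=0$ for $s\le0$. Taking $x=x_0/s$ gives $|\varphi(s)|\le Cs^{1-\alpha}$ on $(0,1]$.

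Fubini's theorem gives $\mathbb E\varphi(a-D_\theta)=a_+$. For $0<a\le1$,
$$\mathbb E\varphi(a-D_\theta)^2\le Ca^{2-2\alpha}\,\mathbb P(D_\theta\le a)\le Ca^{2-\alpha}\le Ca.$$
So (5) applies with $M=C$ and $\varepsilon=0$. ∎

## 4. Conclusions

Against a slowly moving clairvoyant, the cost of bounded gradient noise depends on the shape of its law. The rate $\sqrt{BT}$ can fall to nearly $B$, and every intermediate exponent occurs. It remains optimal for all bounded noise with a square-integrable density when $d\ge5$.

Our upper bounds use knowledge of the noise law and, like the OGD bound of Yang et al., of $B$. The algorithm stores $(2T/B)^{O(d)}$ weights, and we have not optimized the logarithmic factors. We leave open the optimal rate for an arbitrary noise law, in particular for one-sided noise such as the exponential, where a single observation can certify only one sign of the derivative.

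## A. Proof of Lemma 4

Every point of $N_K$ ends some chain. The set $N_K$ lies in no affine hyperplane, because it is a $1/2$-net of the unit ball. Therefore
$$\Gamma:=\operatorname{Cov}_p(x_K)=\sum_k\mathbb E_pv_kv_k^\top$$
satisfies $0\prec\Gamma\preceq I$.

View the right side of the first equation in (1) as a map $\mathcal G$ of $\Sigma=A^2$. This map is continuous, preserves the positive semidefinite order, and satisfies $\mathcal G(\Sigma)\preceq\lambda\Gamma$. For small enough $u>0$,
$$\mathcal G(uI)\succeq\lambda\Gamma\Big(1+u^{-1}\sum_kr_k^2\Big)^{-1/2}\succeq uI.$$
The iterates of $\mathcal G$ started at $\lambda\Gamma$ thus decrease and stay above $uI$. Their limit solves (1), and its square root satisfies $A\preceq I$.

Since $s_k\ge\|A^{-1}v_k\|$ and $s_k\ge s_{k-1}$, with $s_0=1$, we have
$$\|A^{-1}\tau_k\|\le2\lambda,\qquad\|\tau_k\|\le\frac{2\lambda r_k}{s_{k-1}},\qquad|\zeta(v_{<k})|\le\sqrt K\,s_{k-1}.\tag{7}$$
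In particular, $|\zeta(\tau_{\le k})|\le2\lambda K\le1/4$.

Both $(v_k)$ and $(\tau_k)$ are martingale difference sequences under $p$, and (1) says that $\sum_k\mathbb E_pv_k\tau_k^\top=A^2$. Consequently
$$\mathbb E_pW=1,\qquad\mathbb E_p[Wx_K]=\mu+Az,\qquad\mathbb E_p\sum_kb_k=\sum_k\mathbb E_p[\zeta(\tau_k)v_k]=Az.$$
As $W\ge0$, the point $\mu+Az$ is a convex combination of points of $\Omega$. This proves parts 1 and 2.

From (7) we get $\|b_k\|\le(1+4\lambda K)r_k\le2r_k$, and likewise $\|A^{-1}b_k\|\le2s_K$. Multiplying (1) by $A^{-2}$ and taking traces gives
$$d=\lambda\,\mathbb E_p\sum_k\frac{\|A^{-1}v_k\|^2}{s_k}\ge\lambda\,\mathbb E_p\frac{s_K^2-1}{s_K}\ge\lambda(\mathbb E_ps_K-1).$$
So $\mathbb E_ps_K\le2d/\lambda$, which proves part 3. ∎

## B. Proof of Lemma 9

Squared Hellinger distance is jointly convex, so it suffices to treat one component. Let $s(x)=h-|x|$, and define
$$G(x)=\sqrt{q(x)}\,\sqrt{\phi(\cdot-\gamma(x))}\in L^2(\theta^\perp),$$
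with $G(x)=0$ for $|x|\ge h$. If $d=1$, take $G=\sqrt q$. Then
$$H_\theta(a)=\int\|G(x+a)-G(x)\|_2^2\,dx.$$

Suppose that $s(x)\ge2a$. On $[x,x+a]$ we have $s\ge s(x)/2$ and $q\le e^{C_0}q(x)$, so $\|G'\|_2\le C\sqrt{q(x)}/s(x)$ there. The integrand is then at most $Cq(x)a^2/s(x)^2$.

Suppose instead that $s(x)<2a$. Then $s(x+a)<3a$, and the integrand is at most $q(x)+q(x+a)$. These $x$ contribute at most
$$2\,\mathbb P(s(X)<3a)\le18\,\mathbb E\min\{1,a^2/s(X)^2\}.$$
Adding the two contributions proves the lemma. ∎

## C. Proof of Lemma 10

We use regularized division by the transform of the noise, as is usual in deconvolution, together with two standard facts.

- Every Laplace exponent $\Psi$ has a renewal measure $U$ on $[0,\infty)$. It is positive, has Laplace transform $1/\Psi$, and satisfies $U[s,s+\varepsilon]\le U[0,\varepsilon]$ (Bertoin, 1996, Chapter III).
- By the Paley–Wiener theorem, a holomorphic function on a right half-plane with uniformly bounded $L^2$ norms on vertical lines is the Laplace transform of a function on $(0,\infty)$. Plancherel's identity holds on each such line.

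Define
$$\varphi_0(s)=\frac1\varepsilon\int_{[0,s]}e^{-(s-u)/\varepsilon}\,U(du),$$
whose Laplace transform is $\Phi_0(z)=1/\big((1+\varepsilon z)\Psi(z)\big)$. We have $U[0,\varepsilon]\le e/\Psi(1/\varepsilon)$. Summing over intervals of length $\varepsilon$ gives $0\le\varphi_0\le5/\bar q(\varepsilon)$. Hence, for $x>0$,
$$\frac1{2\pi}\int|\Phi_0(x+i\omega)|^2\,d\omega=\int_0^\infty e^{-2xs}\varphi_0(s)^2\,ds\le\frac5{\bar q(\varepsilon)\Psi(x)}.$$

Now let
$$\Phi(z)=\frac1{(1+\varepsilon z)\,z^2L(z)}.$$
Since $\operatorname{Re}\Psi>0$ on the right half-plane, the hypothesis shows that $\Phi$ is holomorphic for $\operatorname{Re}z>x_0$, with $|\Phi|\le C_0|\Phi_0|$. So $\Phi$ is the Laplace transform of a function $\varphi$, which we extend by zero to $(-\infty,0]$. This function is real because $\Phi(\bar z)=\overline{\Phi(z)}$. It is obtained from $L$ by Fourier inversion, so it can be chosen jointly measurable in any parameter on which $L$ depends measurably.

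Both claims are immediate for $a\le0$. For $0<a\le1$, take $x=2x_0/a$. Then $\Psi(x)\ge\Psi(1/a)=\bar q(a)/a$, and
$$\mathbb E\varphi(a-D)^2\le C_0\bar q(a)\int_0^a\varphi^2\le C_0\bar q(a)\,e^{4x_0}\frac{5C_0^2}{\bar q(\varepsilon)\Psi(x)}\le\frac{5C_0^3e^{4x_0}}{\bar q(\varepsilon)}\,a.$$

Finally, $\varphi*q$ is continuous, since both factors are locally square-integrable and supported on $[0,\infty)$. Its Laplace transform is $1/\big(z^2(1+\varepsilon z)\big)$. Therefore
$$\mathbb E\varphi(a-D)=a-\varepsilon\big(1-e^{-a/\varepsilon}\big),$$
which is within $\varepsilon$ of $a$. ∎
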